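# The sharp sample size of convex fused regression under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex fusion penalties are often reported to outperform the fused LASSO. This may reflect a limit of convexity, or only a poor choice of convex penalty. This paper determines what the best convex penalty can do under an i.i.d. Gaussian design, for $p$ coefficients with at most $s$ jumps, as $s\to\infty$ and $p/s\to\infty$. The critical sample size is $s\log(p/s)$, with leading constant one. For every $\gamma>0$ we construct a seminorm, representable by a second-order cone program of polynomial size, that recovers any fixed such vector from $(1+\gamma)s\log(p/s)$ noiseless observations with high probability. It is stable under noise, and needs no condition on the positions, signs or sizes of the jumps. Conversely, every convex penalty chosen independently of the data fails with $(1-\gamma)s\log(p/s)$ observations, already for uniformly placed jumps of comparable size. For bounded signals we also determine the exponential rate at which the best convex error decays below the threshold.

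**Keywords:** Fused LASSO; Convex penalty; Nonconvex fused regression; Phase transition; Total variation

## 1. Introduction

Consider the linear regression model
$$y=X\beta+\zeta, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries and $\zeta\sim N(0,\sigma^2I)$ is independent of $X$. The coefficients are ordered, and $\beta_{i+1}\ne\beta_i$ for at most $s$ indices $i$, called the jumps of $\beta$. The standard estimator is the fused LASSO (FLASSO) of Tibshirani et al. (2005):
$$\min_b\ \tfrac12\|y-Xb\|^2+\tau_1\|b\|_1+\tau_2\sum_i|b_{i+1}-b_i|.$$

Xiu et al. (2019) replaced the absolute values by nonconvex functions such as SCAD, MCP or the capped $\ell_1$ penalty:
$$\min_b\ \tfrac12\|y-Xb\|^2+\sum_i\Phi_{\tau_1}(b_i)+\sum_i\Phi_{\tau_2}(b_{i+1}-b_i). \tag{2}$$
In their experiments with Gaussian designs, (2) was more accurate than the FLASSO, and they attributed the gain to nonconvexity.

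The FLASSO, however, is only one convex method. How much of its weakness can another convex penalty repair, and how much is due to convexity itself? To answer this, we study
$$\min_b\ \tfrac12\|y-Xb\|^2+\lambda R(b)\quad(\lambda>0) \tag{3}$$
and
$$\min_b\ R(b)\quad\text{s.t.}\quad\|y-Xb\|\le\rho\quad(\rho\ge0) \tag{4}$$
over all convex penalties $R$. Our contributions have three parts. The asymptotic statements assume $s\to\infty$ and $p/s\to\infty$.

1. We construct a tractable seminorm for which $(1+\gamma)s\log(p/s)$ observations suffice for any fixed $\beta$ with at most $s$ jumps. More precisely, each jump costs at most about the logarithm of the distance between its two neighbours.
2. We prove that no convex penalty chosen independently of the data succeeds with $(1-\gamma)s\log(p/s)$ observations, when the jumps are uniformly placed and of comparable size. No symmetry, homogeneity or computability of the penalty is assumed, and the tuning may depend on the data.
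3. For bounded signals of this kind, and $n$ between a large multiple of $s$ and $(1-\gamma)s\log(p/s)$, we show that the best convex squared error is $p\,e^{-(1\pm\gamma)n/s}$ up to constants and a noise term. In contrast, in the noiseless case, global minimizers of (2) with $\tau_1=0$ and $\tau_2\downarrow0$ need only $s+2$ observations.

Sections 2 and 3 review related work and preliminaries. Section 4 gives the penalty and the theorems, Section 5 proves them, and Section 6 concludes.

## 2. Related work

For total variation minimization, that is $\tau_1=0$, Cai and Xu (2015) showed that the worst signals with $s$ jumps need on the order of $\sqrt{sp}$ Gaussian observations, up to a logarithm. Genzel et al. (2022) reduced this to $O(s\log^2p)$ for well separated jumps. Minimizing the $\ell_1$-norm of the Haar coefficients also gives a bound with two logarithms. Donoho et al. (2013) studied the phase transitions of total variation and of monotone regression.

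The order $s\log(p/s)$ has been reached for all signals by nonconvex iterations. Examples are the $\ell_0$ method of Xu and Fan (2021) and the tree-based recovery of Baraniuk et al. (2010) applied to Haar coefficients. These guarantees have unspecified constants, and they hold for all signals simultaneously, whereas ours holds for each fixed signal. We obtain the leading constant one with a convex program. A vector with $k$ nonzero entries has at most $2k$ jumps, so our bound extends the sample size $2k\log(p/k)$ of Donoho and Tanner (2009) from sparse to piecewise constant vectors.

Lower bounds for whole classes of penalties are rarer. Oymak et al. (2015) treated combinations of given norms. Celentano and Montanari (2022) treated permutation-invariant convex penalties with $n$ proportional to $p$, and noted that piecewise constant signals lie outside their setting. Tan et al. (2026) proved a related barrier for rotationally invariant designs. The logarithm in our lower bound is the one familiar from the monotone cone (Amelunxen et al., 2014). The new point is that no convex function avoids it.

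Several ingredients of the construction are borrowed. Dual balls defined by energy bounds over a combinatorial family appear in Obozinski and Bach (2012), and scale-dependent thresholds in Dümbgen and Spokoiny (2001). Averaging over shifts is the cycle spinning of Coifman and Donoho (1995). Lemma 5.3 uses random dyadic grids in the manner of Nazarov et al. (2003). The concave majorant of Brownian motion was studied by Groeneboom (1983). The entropy step in Lemma 5.4 is that of Impagliazzo et al. (2014).

## 3. Preliminaries

### 3.1. Notations and definitions

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max(x,0)$. The letter $g$ denotes a standard Gaussian vector. Constants $C,c>0$ may change from line to line, and subscripts show what they depend on. "With high probability" (w.h.p.) means with probability tending to one.

Let $\beta$ have jumps $t_1<\dots<t_k$, and put $t_0=0$, $t_{k+1}=p$. Define
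$$\Lambda(\beta)=\sum_{j=1}^k\log(t_{j+1}-t_{j-1}).$$
By concavity, $\Lambda(\beta)\le s\log(2ep/s)$ whenever $k\le s<p$.

A *convex penalty* is a proper lower semicontinuous convex function $R:\mathbb R^p\to(-\infty,\infty]$. We write
$$\delta(R,\beta)=\mathbb E\,\mathrm{dist}^2(g,\partial R(\beta)).$$

### 3.2. Gaussian tools

**Lemma 3.1** (Chandrasekaran et al., 2012; Tropp, 2015). *Fix $\beta$, a convex penalty $R$ with $\partial R(\beta)\neq\emptyset$, and $t>0$. With probability at least $1-e^{-t^2/2}$ over $X$, the following holds for all $y$ and $\rho\ge\|y-X\beta\|$. Every $b$ feasible for (4) with $R(b)\le R(\beta)$ satisfies*
$$\|b-\beta\|\le\frac{2\rho\sqrt n}{\big(\sqrt{n-1}-\sqrt{\delta(R,\beta)}-t\big)^+}.$$

**Lemma 3.2** (Gordon, 1985). *Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$, $g'\in\mathbb R^n$ and $g_0\in\mathbb R$ be independent and standard Gaussian. For every nonempty compact $A\subset\mathbb R^p$ and every $x$,*
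$$\mathbb P\Big(\min_{\|u\|=1}\max_{h\in A}\,[u^TGh+g_0\|h\|]\ge x\Big)\ge\mathbb P\Big(\min_{\|u\|=1}\max_{h\in A}\,[\langle g,h\rangle+\|h\|\langle g',u\rangle]\ge x\Big).$$

A 1-Lipschitz function $f$ of $g$ has variance at most one and satisfies $\mathbb P(f>\mathbb Ef+x)\le e^{-x^2/2}$. By Chebyshev's inequality, for any closed set $\mathcal C$,
$$\mathbb P(\mathrm{dist}(g,\mathcal C)\le r)\ge q\quad\Longrightarrow\quad\mathbb E\,\mathrm{dist}^2(g,\mathcal C)\le(r+q^{-1/2})^2+1. \tag{5}$$

We also use Sparre Andersen's identity (Feller, 1971, Section XII.8). For a random walk with continuous steps, the time of the maximum on $\{0,\dots,m\}$ has the same law as the number of positive partial sums. Likewise, for Brownian motion with negative drift, the time of the maximum has the same law as the total time spent above zero (Bertoin, 1996, Chapter VI).

## 4. Main results

### 4.1. The penalty and the algorithm

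Fix $\varepsilon\in(0,1/4]$ and a sufficiently large integer $K=K(\varepsilon)$. Given $1\le s<p$, put
$$L=2^K,\qquad\kappa=2(1+4\varepsilon)\log L,\qquad J=\lfloor\log(p/s)/\log L\rfloor.$$
If $J=0$, set $R_\varepsilon=0$. Otherwise, identify $b\in\mathbb R^p$ with the function in $L^2(\mathbb R)$ that equals $b_i$ on $(i-1,i]$ and vanishes outside $(0,p]$.

**Step 1: the trees.** Let $\omega=(r_0,x_0)\in\{1,\dots,K\}\times\{0,\dots,L^J-1\}$. The *grid intervals* are the sets $x_0+2^r(i,i+1]$ with $r,i\in\mathbb Z$. The *roots* are the grid intervals of length $2^{r_0}L^{J-1}$ that meet $(-1,p]$. There are at most $sL^2+2$ of them.

Split each root into $L$ equal children, and repeat until $J$ rounds are complete. The intervals that were split are the *nodes*. The final intervals have length $2^{r_0-K}\le1$ and are called *terminal*.

Let $Q$ be a node with children $Q_1,\dots,Q_L$, from left to right. We use the following objects.

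- $V_Q$ is the space of mean-zero functions supported on $Q$ and constant on each child. These spaces are mutually orthogonal, and $v_Q$ is the projection of $v$ on $V_Q$.
- For $1\le a<L$, $\varphi_{Q,a}\in V_Q$ is the unit vector proportional to $\mathbf 1_{Q_1\cup\dots\cup Q_a}-(a/L)\mathbf 1_Q$. We set $\varphi_{Q,0}=\varphi_{Q,L}=0$.
- $P_{Q,j}$ is the orthogonal projection on the span of $\varphi_{Q,j-1}$ and $\varphi_{Q,j}$.

**Step 2: the dual ball.** For $v\in\bigoplus_QV_Q$, put $F_Q(v)=\sqrt K-\kappa$ if $Q$ is terminal. For a node $Q$, put
$$F_Q(v)=-\kappa+\max\Big\{\sqrt K,\ \ \max_a\langle v,\varphi_{Q,a}\rangle^2,\ \ \max_j\big[\|P_{Q,j}v\|^2+F_{Q_j}(v)\big],\ \ \|v_Q\|^2-KL+\sum_jF_{Q_j}(v)^+\Big\}. \tag{6}$$
Let $\mathcal B_\omega=\{v:F_Q(v)\le0\text{ for every root }Q\}$. This set is compact, convex and symmetric, and has $0$ in its interior.

One can read (6) as a budget. Each visited node earns $\kappa$. We may then stop and test one step, pass into one child, or pay a surcharge $KL$ to test all of $V_Q$ and continue into several children.

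**Step 3: averaging.** With $\omega$ uniformly distributed, define the seminorm
$$R_\varepsilon(b)=\mathbb E_\omega\max_{v\in\mathcal B_\omega}\langle v,b\rangle. \tag{7}$$

> **Algorithm 1.** Convex fused regression.
> **Input:** $X$, $y$, a bound $s$ on the number of jumps, $\varepsilon$, and a tolerance $\rho$.
> 1. For each $\omega$, write down the constraints (6).
> 2. Solve (4) with the penalty (7).
>
> **Output:** a minimizer $\hat\beta$.

The recursion (6) is monotone in the values $F_{Q_j}$. With auxiliary variables for these values and their positive parts, $\mathcal B_\omega$ is therefore described by $O_\varepsilon(p)$ convex quadratic constraints, which are strictly feasible. There are at most $Kp/s$ values of $\omega$. By conic duality, Algorithm 1 is a second-order cone program of size $O_\varepsilon(p^2/s+np)$.

### 4.2. Recovery analysis

The first theorem is nonasymptotic.

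**Theorem 4.1.** *For all $1\le s<p$ and every $\beta\in\mathbb R^p$ with at most $s$ jumps,*
$$\delta(R_\varepsilon,\beta)\le(1+8\varepsilon)\big(\Lambda(\beta)+2\log(p/s)\big)+C_\varepsilon s.$$
*In particular, $\delta(R_\varepsilon,\beta)\le(1+8\varepsilon)(s+2)\log(p/s)+C_\varepsilon s$.*

The second theorem applies to all convex penalties.

**Theorem 4.2.** *Fix $\gamma\in(0,1)$, $B\ge1$ and $\sigma\ge0$. Let $s\to\infty$, $p/s\to\infty$ and $n\le(1-\gamma)s\log(p/s)$. Let $\beta$ have deterministic successive levels whose differences have absolute value in $[1,B]$. Let its jump set be a uniformly random $s$-subset of $\{1,\dots,p-1\}$, independent of $(X,\zeta)$. Let $R$ be any deterministic convex penalty, possibly depending on $n,p,s,\sigma$ and the levels.*

*Then there is a deterministic $r$ with*
$$r^2\ge c_{\gamma,B}\;p\,e^{-(1+\gamma)n/s}$$
*such that w.h.p. some $b\in\mathbb R^p$ satisfies*
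$$Xb=y,\qquad\|b-\beta\|\ge r,\qquad R(b)\le\min_{\|b'-\beta\|\le r}R(b'). \tag{8}$$
*On this event, for all $\lambda$ and $\rho$ simultaneously, if (3) or (4) has a minimizer, then it has one at distance at least $r$ from $\beta$.*

For example, when $n/s$ is bounded, every convex penalty has squared error at least of order $p$ for some minimizer. For bounded levels, this is the order of the error of the estimator $0$. The next result shows that both the threshold and the exponent in Theorem 4.2 are sharp.

**Corollary 4.3.** *Fix $\gamma\in(0,1)$, let $s\to\infty$ and $p/s\to\infty$, and let $\beta$ be any deterministic vector with at most $s$ jumps.*

*(a) Suppose $n\ge(1+\gamma)s\log(p/s)$ and $\rho\ge\|\zeta\|$. Then Algorithm 1 with $\varepsilon=\gamma/20$ gives $\|\hat\beta-\beta\|\le C_\gamma\rho$ w.h.p. In particular, recovery is exact when $\sigma=\rho=0$.*

*(b) Suppose $n\ge C_\gamma s$ and $\max_i|\beta_i|\le B$. There are a convex penalty and a tolerance, depending only on $n,p,s,\gamma,B,\sigma$, such that w.h.p. every solution of (4) satisfies*
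$$\|\hat\beta-\beta\|^2\le C_\gamma\big(B^2p\,e^{-(1-\gamma)n/s}+\sigma^2n\big).$$

For comparison, a standard dimension count shows that the nonconvex model is not subject to this barrier. The statement concerns global minimizers and makes no claim about computing them.

**Proposition 4.4.** *Let $\sigma=0$, $n\ge s+2$ and $\tau_1=0$, and let $\beta$ be fixed with at most $s$ jumps. Let $\Phi$ be SCAD, MCP or capped $\ell_1$ with a fixed shape parameter. Almost surely, all global minimizers of (2) tend to $\beta$ as $\tau_2\downarrow0$.*

## 5. Proofs

### 5.1. Proof of Theorem 4.1

The proof has four parts:

1. Show that pure noise satisfies the constraints in subtrees that contain no jump.
2. Bound the cost of correcting the noise at a node through which jumps pass without separating.
3. Show that averaging over $\omega$ removes the deterministic part of the subgradient at such nodes.
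4. Assemble a subgradient and count the costs.

In this subsection $g$ is white noise on $\mathbb R$, so its components $g_Q$ are independent standard Gaussian vectors. The symbol $o(1)$ refers to $K\to\infty$ with $\varepsilon$ fixed. Put $\lambda_0=(1-\varepsilon)/2$, so that $\lambda_0\kappa\ge(1+2\varepsilon)\log L$.

**Lemma 5.1.** *For large $K$, every node or terminal interval $Q$ satisfies $\mathbb Ee^{\lambda_0F_Q(g)}\le L^{-1-\varepsilon}$.*

*Proof.* This is clear for terminal $Q$. Let $Q$ be a node whose children satisfy the bound.

Divide the cuts $a$ into at most $2K$ groups, according to the nearer end of $Q$ and the dyadic size of $\min(a,L-a)$. By Doob's inequality, the maximum of $|\langle g,\varphi_{Q,a}\rangle|$ over one group has mean at most $C$. This maximum is 1-Lipschitz and $\lambda_0<1/2$. Hence $\mathbb E\exp(\lambda_0\max_a\langle g,\varphi_{Q,a}\rangle^2)\le C_\varepsilon K$.

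Now bound the exponential of the maximum in (6) by the sum of the exponentials. Using independence and $\mathbb Ee^{\lambda_0\chi_1^2}=\varepsilon^{-1/2}$, we get
$$\mathbb Ee^{\lambda_0F_Q(g)}\le L^{-1-2\varepsilon}\Big(e^{\sqrt K}+C_\varepsilon K+\varepsilon^{-1}+\varepsilon^{-L/2}e^{-\lambda_0KL}(1+1/L)^L\Big).$$
The bracket is at most $L^\varepsilon$ for large $K$. ∎

Next fix a node $Q$ and a child index $j$. Write $v_Q$ in the coordinates $x_1,\dots,x_L$ given by the normalized indicators of the children. For $j<a<L$, define the Helmert contrast
$$w_a=\sqrt{\frac{L-a}{L-a+1}}\Big(x_a-\frac{x_{a+1}+\dots+x_L}{L-a}\Big).$$
Define $w_a$ by the mirror formula for $1<a<j$, and put $w_1=w_L=0$. The contrasts are orthonormal coordinates of $w=v_Q-P_{Q,j}v$. For $a\ne j$,
$$\|P_{Q,a}v\|^2=\langle v,\varphi_{Q,a'}\rangle^2+w_a^2, \tag{9}$$
where $a'=a-1$ if $a>j$, and $a'=a$ if $a<j$.

**Lemma 5.2.** *Let $u$ lie in the range of $P_{Q,j}$. Put $z=\max_{a\in\{j-1,j\}}\langle u,\varphi_{Q,a}\rangle^2$, and let $A\ge\max(\sqrt z,K^{1/4})$. Consider the vectors consisting of a component $w\in V_Q$ with $P_{Q,j}w=0$, together with components at all nodes contained in the children $Q_a$, $a\ne j$. Let $\mathcal C$ be the set of such vectors that satisfy*
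$$\max_a|\langle u+w,\varphi_{Q,a}\rangle|\le A,\qquad\|w\|^2\le KL-\kappa,\qquad w_a^2+F_{Q_a}\le0\quad(a\ne j). \tag{10}$$
*For large $K$, the corresponding component of $g$ has mean squared distance at most $\kappa/2$ from $\mathcal C$. If $A\ge\sqrt z+K^{1/4}$, the mean squared distance is at most $3$.*

*Proof.* We describe the side $a>j$, which requires attention only if $j\le L-2$. The other side is symmetric.

*A change of time.* Put $\nu_a=1/(L-a)-1/L$ and $Y_a=(x_1+\dots+x_a)/(L-a)$. Direct calculation gives
$$\langle v,\varphi_{Q,a}\rangle=Y_a/\sqrt{\nu_a},\qquad Y_a-Y_{a-1}=\sqrt{\nu_a-\nu_{a-1}}\;w_a\quad(j<a<L).$$
Measure time from $\nu_j$, in units of $\nu_{j+1}-\nu_j$. For Gaussian $w$, the first constraint in (10) becomes
$$|y_0+W(t)|\le A\sqrt{T+t} \tag{11}$$
at finitely many times $t\in[1,L^2]$. The first of these times is $1$, and their gaps are at least $1$. Here $W$ is a Brownian motion, $T=j(L-j-1)/L\le L$, and $|y_0|\le\sqrt{zT}$. By symmetry, assume $y_0\ge0$.

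Let $M$ be the least concave majorant of $W$ on $[0,\infty)$. It is nondecreasing, $M(0)=0$, and $M(1)\le1+\sup_t(W(t)-t)$ has an exponential tail. Put $H=K^{1/5}$. By scaling and a union bound over $O(K)$ dyadic ranges, with probability $1-o(1)$,
$$\max\{|W(t)|,M(t)\}\le H\sqrt t\qquad(1\le t\le L^2). \tag{12}$$

*The correction.* If $A\ge\sqrt z+K^{1/4}$, then (12) already implies (11), and we make no correction. Otherwise replace $W(t)$ by $W(t)-M(\min(t,L))$. On the event (12), the corrected path satisfies (11), for the following reasons.

- For $t\le L$ it is nonpositive, which gives the upper inequality.
- For $t>L\ge T$ it is at most $H\sqrt t\le(\sqrt2-1)A\sqrt t\le A(\sqrt{T+t}-\sqrt T)$.
- It is always at least $-2H\sqrt t\ge-A\sqrt{T+t}$.

The squared norm of the change in $w$ is at most $M(1)^2+\int_1^LM'(t)^2dt$. Let $\theta(\alpha)$ be the maximizer of $W(t)-\alpha t$. Then $M'(t)^2=\int_0^\infty2\alpha\,\mathbf 1\{\theta(\alpha)>t\}\,d\alpha$ for almost every $t$, and $\theta(\alpha)$ has the law of $\theta(1)/\alpha^2$. By Sparre Andersen's identity,
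$$\mathbb EM'(t)^2=\frac{\mathbb E\theta(1)}t=\frac1t\int_0^\infty\mathbb P(W(x)>x)\,dx=\frac1{2t}.$$
The two sides together therefore have expected squared change at most $\log L+C$. By Markov's inequality, the squared change is at most $(1+\varepsilon)(\log L+C)$ with probability at least $\varepsilon/(1+\varepsilon)$.

*The other constraints.* Since $M$ is subadditive, (12) shows that each $w_a$ changes by at most $H$. Thus $\|w\|^2\le4L+2LH^2\le KL-\kappa$ with probability $1-o(1)$.

Leave the components below $Q$ equal to those of $g$. If $\tilde w_a$ is the uncorrected coordinate, then $w_a^2\le(1+\varepsilon)\tilde w_a^2+2H^2/\varepsilon$. By Lemma 5.1, independence and the exponential Markov inequality, the last constraint in (10) fails for some $a$ with probability at most
$$o(1)+L\cdot\varepsilon^{-1}e^{H^2/\varepsilon}L^{-1-\varepsilon}=o(1).$$

Finally apply (5). Without correction, take $r=0$ and $q=1/2$. With correction, take $r^2=(1+\varepsilon)(\log L+C)$ and $q=\varepsilon/3$. ∎

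Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ on $\mathbb R^p$.

**Lemma 5.3.** *For each $\omega$, let $u^\omega=\sum_Qu_Q^\omega$, where each $u_Q^\omega$ lies in the range of some $P_{Q,j}$. Then*
$$\|\mathbb E_\omega\Pi u^\omega\|^2\le\frac CK\,\mathbb E_\omega\|u^\omega\|^2.$$

*Proof.* The Haar functions $h_I$ of the grid intervals $I\subset Q$ with $|I|>|Q|/L$ form an orthonormal basis of $V_Q$. Put
$$\pi(I)=\Big(1+\frac{\mathrm{dist}(I,\partial Q)}{|I|}\Big)^{-1/2}+\Big(\frac{L|I|}{|Q|}\Big)^{-1/2}.$$
By symmetry let $j\le L/2$, and rescale $Q$ to $(0,L]$. The range of $P_{Q,j}$ has an orthonormal basis consisting of $\varphi_{Q,j-1}$, if it is nonzero, and the normalized contrast $\chi$ of child $j$ against all later children.

For a cut $a$, put $\alpha=\min(a,L-a)$. The coefficient $\langle\varphi_{Q,a},h_I\rangle$ vanishes unless $a$ is interior to $I$. In that case $\alpha\ge\mathrm{dist}(I,\partial Q)$, and
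$$|\langle\varphi_{Q,a},h_I\rangle|\le\frac{\sqrt2\,\mathrm{dist}(a,\partial I)}{\sqrt{\alpha|I|}}\le\sqrt2\,\min\Big(\frac\alpha{|I|},\frac{|I|}\alpha\Big)^{1/2}.$$
The coefficient $\langle\chi,h_I\rangle$ vanishes unless $I$ contains child $j$, and then its absolute value is at most $3|I|^{-1/2}$.

So the Haar coefficients of each basis vector have absolute sum at most $C$, and each is at most $C\pi(I)$. By Cauchy–Schwarz, for all $f$ and all $j$,
$$\|P_{Q,j}f\|^2\le C\sum_I\pi(I)\langle f,h_I\rangle^2.$$

Return to the original scale, and let $f\in\mathbb R^p$ be a unit vector. Only lengths $|I|=2^r\ge2$ contribute. Condition on $x_0$ modulo $2^r$, which fixes the grid intervals of that length. The integer $i=\log_2(|Q|/|I|)$ takes each value in $\{0,\dots,K-1\}$ with probability at most $1/K$. Given $i$, the position of $I$ in $Q$ is uniform among $2^i$ possibilities. Setting $\pi(I)=0$ when $h_I$ belongs to no $V_Q$, the conditional mean of $\pi(I)$ is at most
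$$\frac CK\sum_{i<K}\big(2^{-i/2}+2^{-(K-i)/2}\big)\le\frac CK.$$
Bessel's inequality gives $\mathbb E_\omega\sum_Q\max_j\|P_{Q,j}f\|^2\le C/K$. Hence $(\mathbb E_\omega\langle f,u^\omega\rangle)^2\le(C/K)\,\mathbb E_\omega\|u^\omega\|^2$. Take the supremum over $f$. ∎

*Proof of Theorem 4.1.* If $J=0$, then $\delta=p\le Ls$. So let $J\ge1$.

Call $t_0,\dots,t_{k+1}$ the *marks*. Fix $\omega$. An interval of the tree is *active* if it contains a mark. An active node is *simple* if it has exactly one active child, and *branching* otherwise. There are $O(s)$ branching nodes, active children of branching nodes, and active roots. If $Q$ is inactive, then $\beta_Q=0$. If $Q$ is simple with active child $Q_j$, then $\beta_Q=P_{Q,j}\beta$.

Choose $v^0\in\mathcal B_\omega$ maximizing $\langle v^0,\beta\rangle$. For a simple node $Q$ with active child $Q_j$, put
$$u_Q=P_{Q,j}v^0,\qquad z_Q=\max_{a\in\{j-1,j\}}\langle v^0,\varphi_{Q,a}\rangle^2,\qquad d_{Q_j}=\|u_Q\|^2-z_Q\ge0.$$
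Put $d_Q=\infty$ for active roots and for active children of branching nodes. For simple $Q$, let
$$A_Q^2=\max\{z_Q,\sqrt K,\kappa-d_Q\}.$$

**Construction.** Define $v=v^\omega(g)$ on mutually orthogonal blocks of coordinates.

- For simple $Q$, set $v_Q=u_Q+w$. Choose $w$ and the components in the inactive children of $Q$ as the nearest point to $g$ in the set (10), with $A=A_Q$.
- For branching $Q$, set $v_Q=v^0_Q$. Set $v_{Q'}=0$ for every inactive child $Q'$ that is a node.
- Let $Q''$ be a child of such a $Q'$, or an inactive root. On the nodes contained in $Q''$, take the nearest point to $g$ with $F_{Q''}\le0$.

Then $\langle v,\beta\rangle=\langle v^0,\beta\rangle$.

**Feasibility.** We show by upward induction that every active $Q$ satisfies
$$F_Q(v)\le\max\{F_Q(v^0),-d_Q\}. \tag{13}$$
This is trivial for terminal $Q$.

Let $Q$ be branching. Its active children satisfy $F(v)\le F(v^0)$ by (13). Its inactive children have $F(v)=\sqrt K-\kappa$, the least possible value. Since $v_Q=v_Q^0$, monotonicity of (6) gives (13).

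Let $Q$ be simple with active child $Q_j$. By (9) and (10), the first two entries of the maximum in (6) are at most $A_Q^2$, and so are the terms of the third entry with index different from $j$. Moreover, $A_Q^2-\kappa\le\max\{F_Q(v^0),-d_Q\}$. For the term with index $j$, the induction hypothesis gives
$$\|u_Q\|^2+F_{Q_j}(v)\le\max\{\|u_Q\|^2+F_{Q_j}(v^0),\ z_Q\}\le F_Q(v^0)+\kappa.$$
By (10), the last entry is at most $\|u_Q\|^2-\kappa+F_{Q_j}(v)^+$. Since $F_{Q_j}\ge-\kappa$, this does not exceed the term just bounded. This proves (13).

At the roots, (13) and the construction give $v\in\mathcal B_\omega$. Thus $v$ is also a maximizer, and
$$\mathbb E_\omega\Pi v^\omega(g)\in\partial R_\varepsilon(\beta). \tag{14}$$

**Cost for one tree.** Let $N_1$ be the number of nodes with exactly one mark. Let $\mathcal T$ be the set of nodes with at least two marks, and put $N_\omega=N_1+2|\mathcal T|$.

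Bound $F_Q(v^0)$ from below by the third entry of (6) at simple nodes and by the fourth at branching nodes. Summing over $\mathcal T$, the values of $F$ telescope. They are nonpositive at the roots, so
$$\sum_{Q\in\mathcal T\text{ simple}}\|u_Q\|^2+\sum_{Q\text{ branching}}\|v_Q^0\|^2\le\kappa|\mathcal T|+C_\varepsilon s. \tag{15}$$
Put $u^\omega=\sum_{Q\text{ simple}}u_Q$. The same summation over all active nodes gives
$$\|u^\omega\|^2\le\kappa N_\omega+C_\varepsilon s. \tag{16}$$

Call a simple node *tight* if $d_Q+z_Q\ge\kappa/2$. If $Q$ is not tight, then $z_Q<\kappa/2$ and $A_Q^2\ge z_Q+\kappa/2$, so $A_Q\ge\sqrt{z_Q}+K^{1/4}$. By Lemma 5.2, the block of a simple node costs at most $\kappa/2$ in mean squared distance if the node is tight, and at most $3$ otherwise.

Consider the simple nodes in $\mathcal T$ that have a simple parent. The sum of $d_Q+z_Q$ over them is at most the first sum in (15). Only $O(s)$ simple nodes lack a simple parent. Hence
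$$\frac\kappa2\,\#\{\text{tight nodes}\}+\sum_{Q\text{ branching}}\|v_Q^0\|^2\le\frac\kappa2N_1+\kappa|\mathcal T|+C_\varepsilon s=\frac\kappa2N_\omega+C_\varepsilon s.$$

The space $\mathbb R^p$ is contained in the sum of $\bigoplus_QV_Q$ and the span of the root indicators. In this sum, the remaining components of $g-v^\omega+u^\omega$ have the following mean squared norms:

- at most $2$ on the range of $P_{Q,j}$, for each simple node;
- $\|v_Q^0\|^2+L-1$ for each branching node;
- at most $C_\varepsilon s$ in total for the root indicators, the nodes $Q'$ and the subtrees $Q''$, by Lemma 5.1 and (5).

Since $\kappa/2+5\le(1+5\varepsilon)\log L$ for large $K$, we conclude that
$$\mathbb E_g\|\Pi(g-v^\omega+u^\omega)\|^2\le(1+5\varepsilon)N_\omega\log L+C_\varepsilon s. \tag{17}$$

**Averaging.** At each level of the tree, $N_\omega$ counts the marks $t_j$ for which $t_{j+2}$ does not exist or lies in another node. Each length $2^r$ with $1\le r\le KJ$ is a node length with probability $1/K$. At that length, $t_j$ and $t_{j+2}$ are separated with probability $\min\{1,(t_{j+2}-t_j)2^{-r}\}$. Since $\sum_{r\ge1}\min(1,x2^{-r})\le\log_2x+2$ for $x\ge1$,
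$$\mathbb E_\omega N_\omega\log L\le\Lambda'+2s,\qquad\text{where }\Lambda'=\Lambda(\beta)+2\log(p/s).$$
Combining (14), Jensen's inequality, (17), Lemma 5.3 and (16) yields
$$\sqrt{\delta(R_\varepsilon,\beta)}\le\sqrt{(1+5\varepsilon)\Lambda'+C_\varepsilon s}+\sqrt{C\Lambda'/K+C_\varepsilon s}.$$
Use $(x+x')^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)x'^2$ and take $K$ large. ∎

### 5.2. Proof of Theorem 4.2

An arbitrary penalty may prefer some jump positions to others. The next lemma shows that it cannot systematically prefer the true positions to nearby ones.

**Lemma 5.4.** *Let $(t_j,t_j')$, $j\le k$, be independent exchangeable pairs, and let $f$ be any measurable function of $k$ variables with values in $(-\infty,\infty]$. For $T\subset\{1,\dots,k\}$, let $t^T$ have entries $t_j'$ on $T$ and $t_j$ elsewhere. Put $\mathcal A=\{T:f(t^T)\le f(t)\}$, and let $(1+\xi_j)/2$ be the fraction of sets in $\mathcal A$ that contain $j$. Then $\mathbb E\sum_j\xi_j^2\le2$.*

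*Proof.* Put $U=2^{-k}|\mathcal A|$. Swapping any collection of pairs preserves the joint law. So $t$ may be regarded as a uniform vertex of the cube $\{t^T\}$, and $U$ is its normalized rank, with ties counted upward. Hence $\mathbb P(U\le x)\le x$ and $\mathbb E\log(1/U)\le1$.

The uniform law on $\mathcal A$ has relative entropy $\log(1/U)$ with respect to the uniform law on the cube. Subadditivity of entropy and Pinsker's inequality give $\log(1/U)\ge\frac12\sum_j\xi_j^2$. ∎

From here on, constants may depend on $B$.

**Lemma 5.5.** *Let $S$ be a standard Gaussian random walk, $\Delta\in[1,B]$ and $m\ge3$. Let $\theta(a)$ maximize $S(k)-a\Delta k$ over $0\le k\le m$. Put $\mu(a)=\min(m,a^{-2})$ and $V=2\Delta^2\int_0^1a\,\theta(a)\,da$. Then $\theta$ is nonincreasing, $S(\theta(a))\ge0$, and*
$$\Delta\int_0^1S(\theta(a))\,da\ge V,\qquad\mathbb EV=\tfrac12\log m+O(1).$$
*For $0<a\le1$, we also have $\mathbb E\,\theta(a)^2\le C\mu(a)^2$ and $\mathbb E\,S(\theta(a))^2\le C\mu(a)$.*

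*Proof.* The maximum value $\Gamma(a)\ge0$ is convex in $a$ and equals $\Delta\int_a^\infty\theta$. Thus $\theta$ is nonincreasing and $S(\theta(a))\ge a\Delta\theta(a)+\Delta\int_a^1\theta$. Integration gives the first displayed inequality.

Let $\bar\Phi$ be the standard normal tail. By Sparre Andersen's identity, $\mathbb E\theta(a)=\sum_{k=1}^m\bar\Phi(a\Delta\sqrt k)$. Since $\int_0^\infty x\bar\Phi(x)\,dx=1/4$,
$$\mathbb EV=\sum_{k=1}^m\frac2k\int_0^{\Delta\sqrt k}x\bar\Phi(x)\,dx=\tfrac12\log m+O(1).$$

The exponential martingale inequality gives $\mathbb P(\theta(a)\ge k)\le e^{-a^2k/2}$ and $\mathbb P(\Gamma(a)>x)\le e^{-2ax}$. Also $\theta\le m$, and $\mathbb E\Gamma(a)^2\le4m$ by Doob's inequality. The moment bounds follow, using $S(\theta(a))=a\Delta\theta(a)+\Gamma(a)$. ∎

*Proof of Theorem 4.2.* Choose $\eta>0$ small in terms of $\gamma$, and then a large constant $m_0$.

**Step 1: free jumps.** Divide $\{1,\dots,p-1\}$ into consecutive cells of length $\ell=\lfloor\eta p/s\rfloor$, the last possibly shorter. Call a jump *free* if no other jump lies in its cell or an adjacent cell, and its cell is neither the first nor one of the last two.

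Draw the jumps one at a time. For large $s$ and $p/s$, each draw increases the number of non-free jumps with conditional probability at most $4\eta$, and then by at most three. So w.h.p. the number $s'$ of free jumps is at least $(1-13\eta)s$.

Condition on the cells of the free jumps and the positions of all other jumps, and assume this inequality. The free jumps are now independent and uniform in their cells. All estimates below are uniform in the conditioning. Put
$$m=\lceil m_0e^{(1+\gamma)n/s}\rceil,\qquad d=\lfloor\eta\ell/m\rfloor,\qquad N=s'\log m,\qquad r=c_1\sqrt{sd},$$
where $c_1$ is a small constant chosen below.

Since $m\le2m_0(p/s)^{1-\gamma^2}$, we have $d\to\infty$, and $r^2$ has the asserted lower bound. Also $N\ge s$ and $N\ge(1-13\eta)(1+\gamma)n$. For small $\eta$, this gives
$$\sqrt n\le(1-8\eta)\sqrt N. \tag{18}$$
Define $f(x)=\min_{\|b-x\|\le r}R(b)$, and fix a minimizer $b(x)$ for each $x$.

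**Step 2: a mixture of no worse signals.** Let $g\in\mathbb R^p$ be standard Gaussian and independent of everything else. Let $i=(j,\pm)$ consist of a free jump and a direction, and let $\Delta_i\in[1,B]$ be the size of that jump. For $0\le k\le m$, let $e_i(k)$ be the change in $\beta$ when the jump moves $kd$ places in that direction.

Different indices $i$ give disjoint supports, and $\langle e_i(k),e_i(k')\rangle=\Delta_i^2d\min(k,k')$. Hence
$$S_i(k)=\frac{\langle g,e_i(k)\rangle}{\Delta_i\sqrt d}$$
are independent standard Gaussian walks, independent of $\beta$. Define $\theta_i$ and $V_i$ as in Lemma 5.5.

Choose a direction for each free jump, independently and uniformly. Given $a\in(0,1]$, propose to move that jump by $d\,\theta_i(a)$ places in its direction, and reject the move if it leaves the cell. Let $\chi_i(a)$ indicate acceptance. The proposed displacement is symmetric and independent of the uniform starting position. The old and new positions therefore form independent exchangeable pairs.

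Apply Lemma 5.4 to $f$, viewed as a function of the free jump positions. Do so once with the chosen directions and once with all directions reversed. This gives numbers $\xi_i(a)\in[-1,1]$ for all $i$, with
$$\mathbb E\sum_i\xi_i(a)^2\le4. \tag{19}$$
Average the signals indexed by $\mathcal A$, then average over the two applications and over $a$. The result is $\beta+h$, where
$$h=\frac14\sum_i\int_0^1(1+\xi_i(a))\,\chi_i(a)\,e_i(\theta_i(a))\,da.$$
Thus $\beta+h$ is a convex combination of signals $x$ with $f(x)\le f(\beta)$. All of them belong to a set of at most $(2m+1)^{s'}$ signals that depends only on $\beta$.

**Step 3: estimates for $h$.** Call $i$ *interior* if its jump is at least $md$ from both ends of its cell. This has probability at least $1-2\eta$ and implies $\chi_i\equiv1$. Lemma 5.5 gives
$$\frac{\langle g,4h\rangle}{\sqrt d}\ge\sum_{i\text{ interior}}V_i-B\sum_i\int_0^1|\xi_i(a)|\,S_i(\theta_i(a))\,da,$$
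$$\frac{\|4h\|^2}d\le\sum_iV_i+4B^2\sum_i\int_0^1\!\!\int_0^1|\xi_i(a)|\,\theta_i(\max(a,a'))\,da\,da'.$$

Both $\int_0^1\sqrt{\mu(a)}\,da$ and $\int_0^1a\mu(a)\,da$ are at most $C\log m$. By Cauchy–Schwarz, (19) and Lemma 5.5, the two error terms have mean at most $C\sqrt s\log m=o(N)$. Moreover $\mathbb EV_i^2\le C\log^2m$, so Chebyshev's inequality applies to the main terms. If $m_0$ is large, then w.h.p.
$$\langle g,4h\rangle\ge(1-3\eta)\sqrt d\,N,\qquad\|4h\|^2\le(1+\eta)dN. \tag{20}$$

Let $\psi$ be the unit vector proportional to $\sum_ie_i(1)/\Delta_i$. It depends only on $\beta$. If $S_i(1)>B$, then $\theta_i(a)\ge1$ for all $a\le1$. Hence w.h.p.
$$\langle\psi,h\rangle\ge\frac{d}{4\sqrt{2s'd}}\Big(\#\{i\text{ interior}:S_i(1)>B\}-\sum_i\int_0^1|\xi_i(a)|\,da\Big)\ge c_0\sqrt{sd}, \tag{21}$$
where $c_0>0$ depends only on $B$.

**Step 4: from $f$ to $R$.** In the convex combination, replace each $x$ by $b(x)$, and call the result $\beta+\tilde h$. Then $\|\tilde h-h\|\le r$, and convexity gives $R(\beta+\tilde h)\le f(\beta)$.

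Given $\beta$, the vectors $b(x)-x$ are deterministic. A union bound over them gives $|\langle g,\tilde h-h\rangle|\le3r\sqrt N$ w.h.p.

Take $c_1=\min(c_0/2,\eta/12)$ and $D=(1+\eta)\sqrt{dN}/4$. The set
$$A=\{h':R(\beta+h')\le f(\beta),\ \|h'\|\le D,\ \langle\psi,h'\rangle\ge r\}$$
is compact and convex, and depends only on $\beta$. By (20) and (21), w.h.p. $\tilde h\in A$ and
$$\max_{h'\in A}\langle g,h'\rangle\ge(1-5\eta)D\sqrt N.$$

**Step 5: interpolation.** W.h.p. $\|g'\|\le\sqrt n+\eta\sqrt N$ and $|g_0|\le\eta\sqrt N$. Apply Lemma 3.2 conditionally on $\beta$, with $G=\sqrt nX$. Together with (18), it shows that w.h.p.
$$\min_{\|u\|=1}\max_{h'\in A}u^TXh'\ge\eta D\sqrt{N/n}\ge\eta D.$$
So the compact convex set $XA$ contains the ball of radius $\eta D$ about the origin.

W.h.p. $\|\zeta\|\le\sigma\sqrt N$, which is $o(D)$ because $d\to\infty$. Hence $Xh'=\zeta$ for some $h'\in A$, and $b=\beta+h'$ satisfies (8).

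This $b$ has zero residual, and its penalty is no larger than that of any point within distance $r$ of $\beta$. If such a point minimizes (3) or (4), then so does $b$. ∎

### 5.3. Proofs of Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* (a) By Theorem 4.1, eventually $\delta(R_\varepsilon,\beta)\le(1+\gamma/2)s\log(p/s)$. Apply Lemma 3.1 with $t=c_\gamma\sqrt n$.

(b) Divide the coordinates into blocks of length $d=\lceil(p/s)e^{-(1-\gamma)n/s}\rceil$, the last possibly shorter. Let $\bar\beta$ be constant on each block, with the value of $\beta$ at the first coordinate of that block. Then
$$\|\beta-\bar\beta\|^2\le4B^2s(d-1)\le r_1^2,\qquad\text{where }r_1^2=4B^2p\,e^{-(1-\gamma)n/s}.$$

The block-constant vectors form a space of dimension $q=\lceil p/d\rceil$. In its orthonormal block coordinates, the design is again Gaussian and $\bar\beta$ has at most $s+1$ jumps. On this space use $R_\varepsilon$ with parameters $(q,s+1)$ and $\varepsilon=\gamma/40$, or the zero penalty if $q\le s+1$. Use $+\infty$ outside the space.

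Since $\log(q/(s+1))\le(1-\gamma)n/s$, Theorem 4.1 gives $\delta\le(1-\gamma/2)n$ for large $s$ and $n\ge C_\gamma s$. W.h.p. $\|y-X\bar\beta\|\le\rho$, where $\rho=2r_1+2\sigma\sqrt n$. Apply Lemma 3.1 to $\bar\beta$ and use the triangle inequality. ∎

*Proof of Proposition 4.4.* Write $\tau=\tau_2$. For constants $a,c>0$, each of the three penalties satisfies $\Phi_\tau(0)=0$ and $0\le\Phi_\tau\le c\tau^2$, with $\Phi_\tau(x)=c\tau^2$ when $|x|\ge a\tau$.

Suppose the objective at $b$ is no larger than at $\beta$, where it is at most $sc\tau^2$. Then $\|X(b-\beta)\|=O(\tau)$, and at most $s$ differences of $b$ have size $a\tau$ or more. So $b$ is within $O(\tau)$ of a subspace $V$ of vectors with $s$ prescribed possible jumps.

There are finitely many spaces $V+\mathbb R\beta$, each of dimension at most $s+2\le n$. Almost surely $X$ is injective on all of them. Hence $\|b-\beta\|=O(\tau)$, with a constant that does not depend on $\tau$. ∎

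## 6. Conclusion and future work

Under an i.i.d. Gaussian design, as $s\to\infty$ and $p/s\to\infty$, the critical sample size of convex fused regression is $s\log(p/s)$. This separates two reasons why a nonconvex fusion penalty can outperform the FLASSO. The worst-case cost $\sqrt{sp}$ of total variation is a defect of that particular penalty, and a convex penalty removes it. The remaining factor $\log(p/s)$ per jump is paid by every convex penalty fixed in advance, even for uniformly placed jumps of comparable size.

The upper bound also transfers to images and other connected graphs. In depth-first order, a signal with $s$ nonzero edge differences has at most $2s$ jumps (Padilla et al., 2018), so Theorem 4.1 applies with $2s$ in place of $s$ when $2s<p$.

Three questions remain. First, the constant $C_\varepsilon$ in our proof is large, and we make no claim about performance at moderate $p/s$. A simpler penalty with the same leading constant would be useful. Second, we have not shown that $\Lambda(\beta)$ is optimal for each individual pattern of jumps. Third, we have not determined the sharp constant for recovering all signals with a single design matrix.

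## References

Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A., 2014. Living on the edge: phase transitions in convex programs with random data. Inf. Inference 3, 224–294.

Baraniuk, R.G., Cevher, V., Duarte, M.F., Hegde, C., 2010. Model-based compressive sensing. IEEE Trans. Inform. Theory 56, 1982–2001.

Bertoin, J., 1996. Lévy Processes. Cambridge University Press.

Cai, J.-F., Xu, W., 2015. Guarantees of total variation minimization for signal recovery. Inf. Inference 4, 328–353.

Celentano, M., Montanari, A., 2022. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. 50, 170–196.

Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S., 2012. The convex geometry of linear inverse problems. Found. Comput. Math. 12, 805–849.

Coifman, R.R., Donoho, D.L., 1995. Translation-invariant de-noising. In: Wavelets and Statistics. Springer, pp. 125–150.

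Donoho, D.L., Johnstone, I., Montanari, A., 2013. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Trans. Inform. Theory 59, 3396–3433.

Donoho, D.L., Tanner, J., 2009. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc. 22, 1–53.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, second ed. Wiley.

Genzel, M., März, M., Seidel, R., 2022. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. Inf. Inference 11, 203–250.

Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 265–289.

Groeneboom, P., 1983. The concave majorant of Brownian motion. Ann. Probab. 11, 1016–1027.

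Impagliazzo, R., Moore, C., Russell, A., 2014. An entropic proof of Chang's inequality. SIAM J. Discrete Math. 28, 173–176.

Nazarov, F., Treil, S., Volberg, A., 2003. The Tb-theorem on non-homogeneous spaces. Acta Math. 190, 151–239.

Obozinski, G., Bach, F., 2012. Convex relaxation for combinatorial penalties. arXiv:1205.1240.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y.C., Hassibi, B., 2015. Simultaneously structured models with application to sparse and low-rank matrices. IEEE Trans. Inform. Theory 61, 2886–2908.

Padilla, O.H.M., Sharpnack, J., Scott, J.G., Tibshirani, R.J., 2018. The DFS fused lasso: linear-time denoising over general graphs. J. Mach. Learn. Res. 18 (176), 1–36.

Tan, B., Yang, A., Rush, C., 2026. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K., 2005. Sparsity and smoothness via the fused lasso. J. R. Stat. Soc. Ser. B 67, 91–108.

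Tropp, J.A., 2015. Convex recovery of a structured signal from independent random linear measurements. In: Sampling Theory, a Renaissance. Birkhäuser, pp. 67–101.

Xiu, X., Liu, W., Li, L., Kong, L., 2019. Alternating direction method of multipliers for nonconvex fused regression problems. Comput. Statist. Data Anal. 136, 59–71.

Xu, S., Fan, Z., 2021. Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements. J. R. Stat. Soc. Ser. B 83, 271–292.
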